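\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\cost}[1]{\|#1\|_0}

\begin{document}

\title{The Real Part of Butterfly Factorizations\\ with Arbitrary Architectures, and Its Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Butterfly matrices are products of Kronecker-sparse factors, which are often complex even when only the real part of the product is needed.
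Chaumette, Gribonval and Riccietti recently wrote this real part as a product of real Kronecker-sparse factors.
Their result needs divisibility conditions tied to one choice of permutations, and it uses four real parameters per complex parameter of each inner factor.
We first determine exactly when their construction succeeds with some choice of permutations, or even of changes of basis.
The condition is strictly weaker than theirs and covers kaleidoscope matrices.
We then remove the conditions altogether: with five times as many factors, every architecture can be made real with a bounded overhead, which is impossible in general at equal depth.
If the block dimensions are powers of two, all at least $s$, then $2+O(s^{-1/3})$ real parameters per complex parameter suffice.
Finally, for generic factors with a chainable architecture whose ranks are small compared with $s$, we prove that the constant two is optimal, and that the earlier count is asymptotically optimal among chainable real factorizations.
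\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} linear operators of signal processing and machine learning owe their speed to a factorization into sparse matrices.
The model is the Fast Fourier Transform (FFT) \cite{ct}, whose structure has inspired trainable families such as butterfly \cite{dao19}, kaleidoscope \cite{dao20} and monarch \cite{dao22} matrices.
All of them are products of {\em Kronecker-sparse factors} \cite{le}, and they differ by their {\em architecture}, that is, the list of the supports of the factors.
The {\em chainable} architectures are the best understood: they are described by rank conditions and come with approximation guarantees \cite{le}.
Kaleidoscope architectures are not chainable.

Dedicated GPU kernels exist for Kronecker-sparse factors \cite{gonon}, and low-precision formats make real entries attractive.
With this motivation, Chaumette, Gribonval and Riccietti \cite{cgr} studied the real part of a complex product.
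They separate real and imaginary parts, reorder the indices with a specific perfect shuffle, and characterize the architectures for which this shuffle produces Kronecker-sparse factors with doubled blocks \cite[Proposition~1]{cgr}.
They leave open what other permutations can achieve.
Their construction multiplies the number of parameters by four in each inner factor, and by two in the first and last ones.

For dense matrices, it is known that a complex product can cost less than four real ones.
Gauss's method uses three \cite{higham}.
Brockett and Dobkin \cite{bd} multiply an $n\times2$ matrix by a $2\times n$ matrix with $n^2+o(n^2)$ multiplications; by the symmetry of matrix multiplication, $2n^2+o(n^2)$ real multiplications then suffice for a complex matrix-vector product, if additions and fixed scalings are free.
Recently, Caday \cite{caday} reached two real products for matrices with integer real and imaginary parts.
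These works do not address Kronecker-sparse factorizations, in which every coefficient is counted and data can only move along the prescribed supports.

The contribution of this paper is to strengthen \cite[Proposition~1]{cgr} in three ways.
Below, $L$ is the number of complex factors and $s$ is the smallest dimension of their blocks.
\begin{itemize}
\item We characterize the architectures for which {\em some} permutations, independent of the entries, make the construction of \cite{cgr} succeed. General changes of basis do no better (Theorem~\ref{thm:aligned}).
\item For {\em every} architecture, we give a real factorization with $5L$ factors and at most $3+18/s$ real parameters per complex parameter. This ratio is at most $2+28s^{-1/3}$ if the block dimensions are powers of two. Other dimensions are handled by zero padding, with an additional logarithmic term and a larger depth (Theorem~\ref{thm:upper}). Without extra factors, no bounded ratio is possible, already for $L=2$ (Proposition~\ref{prop:depth}).
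\item For generic factors with a chainable architecture whose ranks are $o(s)$, the ratio $2$ is asymptotically optimal among all real sparse factorizations. Under the same assumptions, the count of \cite{cgr} is asymptotically optimal among chainable real factorizations of any depth (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Notations and background}

Indices of vectors and matrices start at $0$, and $[n]:=\{0,\ldots,n-1\}$.
Tuples of indices are ordered lexicographically.
The imaginary unit is $\jmath$, and $^*$ is entrywise conjugation.
We write $\mA[I,J]$ for a submatrix, $\m{I}_n$ for the identity and $\m{1}_{b\times c}$ for the all-ones matrix.
A matrix {\em contains} $\m{B}$ if it has $\m{B}$ as a submatrix after permuting its rows and its columns.

\begin{definition}[Factors and architectures {\cite{le}}]
A {\em pattern} is a tuple $\pi=(a,b,c,d)$ of positive integers.
The set $\cK_\pi$ of {\em Kronecker-sparse factors} with pattern $\pi$ consists of the matrices whose support lies in that of $\m{I}_a\otimes\m{1}_{b\times c}\otimes\m{I}_d$.
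An {\em architecture} of depth $L$ is a list $\beta=(\pi_1,\ldots,\pi_L)$ of patterns $\pi_\ell=(a_\ell,b_\ell,c_\ell,d_\ell)$ such that
\begin{equation}
a_\ell c_\ell d_\ell=a_{\ell+1}b_{\ell+1}d_{\ell+1},\qquad 1\le \ell<L. \tag{C1}
\end{equation}
Its number of parameters, or {\em cost}, is $\cost{\beta}:=\sum_\ell\cost{\pi_\ell}$, where $\cost{\pi}:=abcd$.
We write $\cB^\beta_\bbR$ (resp.\ $\cB^\beta_\bbC$) for the set of products $\mK_1\cdots\mK_L$ with real (resp.\ complex) $\mK_\ell\in\cK_{\pi_\ell}$.
\end{definition}

The size of $\mK_\ell$ is denoted by $N_{\ell-1}\times N_\ell$, and we set $s:=\min_\ell\min(b_\ell,c_\ell)$.
For a pattern $(a,b,c,d)$, the {\em label} of row $t$ is $(\lfloor t/(bd)\rfloor,\,t\bmod d)$, and that of column $t$ is $(\lfloor t/(cd)\rfloor,\,t\bmod d)$.
An entry is allowed to be nonzero exactly when its row and its column have the same label.
A factor is thus made of $ad$ independent dense blocks of size $b\times c$, one for each label.

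For $1\le\ell<L$, an index $t\in[N_\ell]$ has a column label $\lambda$ for $\pi_\ell$ and a row label $\mu$ for $\pi_{\ell+1}$.
Grouping the indices according to $(\lambda,\mu)$ partitions $[N_\ell]$ into the {\em classes of level $\ell$}.
We denote by $\m{M}_\ell[\lambda,\mu]$ the number of indices with labels $(\lambda,\mu)$.
The largest entry $r_\ell$ of $\m{M}_\ell$ is called the {\em rank} of level $\ell$.

\begin{definition}
Consider the following conditions, for $1\le\ell<L$:
\[
\text{C2: } d_\ell\mid b_{\ell+1}d_{\ell+1},\qquad
\text{C3: } a_\ell\mid a_{\ell+1},\qquad
\text{C3$'$: } d_{\ell+1}\mid c_\ell d_\ell .
\]
An architecture is {\em chainable} \cite{le} if C2, C3 and $d_{\ell+1}\mid d_\ell$ hold for all $\ell$.
We call it {\em aligned} if C2 and C3$'$ hold for all $\ell$.
\end{definition}

By C1 we have $c_\ell d_\ell=(a_{\ell+1}/a_\ell)b_{\ell+1}d_{\ell+1}$, so C3 implies C3$'$.
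In particular, chainable architectures are aligned.

\begin{example}\label{ex:arch}
Two families will serve as illustrations.
\begin{itemize}
\item The {\em radix-$s$ architecture} has $\pi_\ell=(s^{\ell-1},s,s,s^{L-\ell})$. It is chainable, with $r_\ell=1$. It gives the square dyadic butterflies for $s=2$, and square monarch matrices for $L=2$.
\item A list of dyadic patterns $(2^{k_\ell-1},2,2,2^{J-k_\ell})$ is aligned if and only if $|k_{\ell+1}-k_\ell|\le1$ for all $\ell$, whereas C3 reads $k_\ell\le k_{\ell+1}$. In a {\em kaleidoscope architecture} \cite{dao20}, $k_\ell$ runs through $1,\ldots,J,J,\ldots,1$ one or several times. It is aligned, and it violates C3 when $J\ge2$.
\end{itemize}
\end{example}

\section{Main results}

Throughout, $\mA=\mK_1\cdots\mK_L\in\cB^\beta_\bbC$.
We begin with real factorizations of $\Re(\mA)$ of depth $L$.
We then allow more factors, and we end with lower bounds.

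\subsection{Doubling with arbitrary permutations}

Let $L\ge2$.
We recall the construction of \cite{cgr}.
If a complex vector $\m{x}$ is represented by $(\Re\m{x},-\Im\m{x})$, the map $\m{x}\mapsto\mK_\ell\m{x}$ has matrix
\[
\overline{\mK}_\ell:=\begin{pmatrix}\Re\mK_\ell&\Im\mK_\ell\\-\Im\mK_\ell&\Re\mK_\ell\end{pmatrix}.
\]
By convention, $\overline{\mK}_1$ keeps only the first block row and $\overline{\mK}_L$ only the first block column, so that $\Re(\mA)=\overline{\mK}_1\cdots\overline{\mK}_L$.
The {\em doubled architecture} $\beta'=(\pi'_1,\ldots,\pi'_L)$ is obtained by doubling $b_\ell$ for $\ell>1$ and $c_\ell$ for $\ell<L$.
With $\m{P}_1$ and $\m{P}_{L+1}$ equal to identity matrices, one looks for $\m{P}_2,\ldots,\m{P}_L$ such that
\begin{equation}\label{eq:goal}
\widetilde{\mK}_\ell:=\m{P}_\ell\,\overline{\mK}_\ell\,\m{P}_{\ell+1}^{-1}\in\cK_{\pi'_\ell}
\quad\text{for all $\ell$ and all complex }\mK_\ell\in\cK_{\pi_\ell}.
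\end{equation}
This implies $\Re(\cB^\beta_\bbC)\subseteq\cB^{\beta'}_\bbR$.
By \cite[Proposition~1]{cgr}, the shuffles chosen there satisfy \eqref{eq:goal} if and only if C2 and C3 hold for all $\ell$.

A general choice of the $\m{P}_\ell$ may exchange the blocks of a factor.
We therefore need a quantity that does not depend on the names of the labels, and we use the Frobenius norm of $\m{M}_\ell$.
Let $\m{M}'_\ell$ be the analogue of $\m{M}_\ell$ for $\beta'$.

\begin{lemma}\label{lem:count}
If C2 and C3$'$ hold at level $\ell$, then $\m{M}'_\ell=2\m{M}_\ell$.
Otherwise, $\|\m{M}'_\ell\|_F<2\|\m{M}_\ell\|_F$.
\end{lemma}

\begin{IEEEproof}
Set $u:=c_\ell d_\ell$, $v:=b_{\ell+1}d_{\ell+1}$ and $g:=\lcm(d_\ell,d_{\ell+1})$.
The multiples of $u$ and of $v$ cut $[0,N_\ell)$ into intervals $H=[x,y)$.
Knowing the two labels of $t$ amounts to knowing its interval $H$ and its residue $k$ modulo $g$.
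For $\beta'$, the integer $g$ is unchanged and the intervals become $2H=[2x,2y)$.
Moreover, $(2H,k)$ corresponds to the same labels as $(H,k)$.

Fix $H$, and let $n_k$ and $n'_k$ count the integers of residue $k$ in $H$ and in $2H$.
The vectors $(n'_k)_{k\in[g]}$ and $(2n_k)_{k\in[g]}$ have the same sum.
Among integer vectors with a given sum, the sum of squares is minimal exactly when the entries differ by at most one.
This is the case for $(n'_k)$, hence $\sum_k(n'_k)^2\le\sum_k(2n_k)^2$.
Equality holds if and only if the even numbers $2n_k$ are all equal, that is, if and only if $g\mid y-x$.
In that case $n'_k=2n_k$ for all $k$.

Finally, $g$ divides the lengths of all the intervals if and only if it divides all their endpoints, that is, $g\mid u$ and $g\mid v$.
Since $d_\ell\mid u$ and $d_{\ell+1}\mid v$, this is equivalent to C2 and C3$'$.
Summing over $H$ gives the result.
\end{IEEEproof}

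\begin{theorem}\label{thm:aligned}
For an architecture $\beta$ of depth $L\ge2$, the following are equivalent:
\begin{itemize}
\item[(i)] $\beta$ is aligned;
\item[(ii)] some permutation matrices $\m{P}_2,\ldots,\m{P}_L$ satisfy \eqref{eq:goal};
\item[(iii)] some real invertible matrices $\m{P}_2,\ldots,\m{P}_L$ satisfy \eqref{eq:goal}.
\end{itemize}
If $L=2$ and $2r_1\le\min(b_1,c_2)$, they are also equivalent to the inclusion $\Re(\cB^\beta_\bbC)\subseteq\cB^{\beta'}_\bbR$.
\end{theorem}

\begin{IEEEproof}
For $1\le\ell<L$, $t\in[N_\ell]$ and $\varepsilon\in\{0,1\}$, give the index $t+\varepsilon N_\ell$ the two labels of $t$.
A nonzero entry of $\overline{\mK}_\ell$ then has equal row and column labels.

{\em (i) implies (ii).}
Take $u,v,g$ as in the previous proof, and write $t=kg+e$ with $e\in[g]$.
Let $\m{P}_{\ell+1}$ send the index $t+\varepsilon N_\ell$ to
\[
t':=(2k+\varepsilon)g+e .
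\]
This is a bijection of $[2N_\ell]$ because $g\mid N_\ell$.
We have $t'\equiv t \pmod g$.
Since $g$ divides $u$ and $v$, we also have $\lfloor t'/(2u)\rfloor=\lfloor t/u\rfloor$ and $\lfloor t'/(2v)\rfloor=\lfloor t/v\rfloor$.
The labels of $t'$ in $\beta'$ are thus those of $t$ in $\beta$, which proves \eqref{eq:goal}.
It is clear that (ii) implies (iii).

{\em (iii) implies (i).}
Let $E^\ell_\lambda$ and $F^\ell_\lambda$ be the coordinate subspaces given by the columns and by the rows of $\overline{\mK}_\ell$ with label $\lambda$.
Define $\widetilde E^{\ell}_\lambda$ and $\widetilde F^{\ell}_\lambda$ in the same way for $\pi'_\ell$.
For fixed $\ell$, all the $E^\ell_\lambda$ and $\widetilde E^\ell_\lambda$ have the same dimension, and so do all the $F^\ell_\lambda$ and $\widetilde F^\ell_\lambda$.

Take a nonzero $\m{x}\in\m{P}_{\ell+1}^{-1}\widetilde E^\ell_\lambda$.
The blocks of $\mK_\ell$ are arbitrary and independent.
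As they vary, $\overline{\mK}_\ell\m{x}$ ranges over the direct sum of the $F^\ell_\nu$ such that $\m{x}$ has a nonzero component in $E^\ell_\nu$.
By \eqref{eq:goal}, this sum lies in $\m{P}_\ell^{-1}\widetilde F^\ell_\lambda$.
Comparing dimensions, there is a single such $\nu$, and $F^\ell_\nu=\m{P}_\ell^{-1}\widetilde F^\ell_\lambda$.
This equality shows that $\nu=:\sigma_\ell(\lambda)$ does not depend on $\m{x}$, and that $\sigma_\ell$ is a permutation of the labels.
It follows that $E^\ell_{\sigma_\ell(\lambda)}=\m{P}_{\ell+1}^{-1}\widetilde E^\ell_\lambda$.
Hence, for $\ell<L$,
\[
\m{M}'_\ell[\lambda,\mu]=\dim\big(\widetilde E^\ell_\lambda\cap\widetilde F^{\ell+1}_\mu\big)
=\dim\big(E^\ell_{\sigma_\ell(\lambda)}\cap F^{\ell+1}_{\sigma_{\ell+1}(\mu)}\big)
=2\m{M}_\ell[\sigma_\ell(\lambda),\sigma_{\ell+1}(\mu)] .
\]
Thus $\|\m{M}'_\ell\|_F=2\|\m{M}_\ell\|_F$, and Lemma~\ref{lem:count} gives (i).

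{\em The case $L=2$.}
Assume the inclusion, and let $T$ be the class with labels $(\lambda,\mu)$.
The rows of $\mA$ with label $\lambda$ and its columns with label $\mu$ form a block $\m{X}\m{Y}$, where $\m{X}\in\bbC^{b_1\times|T|}$ and $\m{Y}\in\bbC^{|T|\times c_2}$ are arbitrary.
Its real part $\Re\m{X}\Re\m{Y}-\Im\m{X}\Im\m{Y}$ can have rank $2|T|$, since $2|T|\le\min(b_1,c_2)$.
In a matrix of $\cB^{\beta'}_\bbR$, the same block has rank at most $\m{M}'_1[\lambda,\mu]$.
So $\m{M}'_1\ge2\m{M}_1$ entrywise.
The entries of both sides add up to $2N_1$, hence $\m{M}'_1=2\m{M}_1$, and Lemma~\ref{lem:count} gives (i).
\end{IEEEproof}

When $\beta$ is not aligned, one could hope to replace $\beta'$ by another architecture of the same depth and of comparable cost.
This fails in general.

\begin{proposition}\label{prop:depth}
Let $h,u,v$ be primes with $h^2<u<v$, and let $\beta=((v,h,1,u),(u,1,h,v))$.
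There is $\mA\in\cB^\beta_\bbC$ such that every architecture $\gamma$ of depth two with $\Re(\mA)\in\cB^\gamma_\bbR$ satisfies $\cost{\gamma}\ge\frac h2\cost{\beta}$.
\end{proposition}

\begin{IEEEproof}
We have $\cost{\beta}=2huv$.
Up to permutations, $\mA$ is block diagonal with $uv$ arbitrary $h\times h$ blocks of rank at most one.
Take each block equal to $((1+\jmath k)(1-\jmath k'))_{k,k'\in[h]}$.
Its real part $(1+kk')_{k,k'}$ has rank two and no zero entry.

Suppose that $\gamma=((a,b,c,d),(\hat a,\hat b,\hat c,\hat d))$ represents $\Re(\mA)$ and that $\cost{\gamma}<h^2uv$.
Since $abd=\hat a\hat c\hat d=huv$, we get $c<h$ and $\hat b<h$.
The inner dimension is at least $\rank\Re(\mA)\ge uv$, so $b<h^2$ and $\hat c<h^2$.
As $b$ and $\hat c$ divide $huv$, they belong to $\{1,h\}$.

A column of $\Re(\mA)$ has $h$ nonzero entries, and it is a combination of $\hat b<h$ columns of the first factor.
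Two of these entries therefore lie in rows with the same label for $(a,b,c,d)$.
This forces $b=h$, hence $d\mid uv$.
The distance between these two rows is $eu=e'd$ for some $0<e,e'<h$.
Thus $u\mid d$ and $d<uv$, which gives $(a,b,d)=(v,h,u)$.
The same argument for a row gives $(\hat a,\hat c,\hat d)=(u,h,v)$.

The rows and columns of $\Re(\mA)$ thus have the same labels in $\gamma$ as in $\beta$.
Two indices in a class of $\gamma$ are congruent modulo $uv$ and at distance less than $cu<uv$, so the classes are singletons.
Each $h\times h$ block of $\Re(\mA)$ then has rank at most one, a contradiction.
\end{IEEEproof}

\subsection{A real factorization for every architecture}

We now allow additional factors, and we use them both to remove the alignment condition and to lower the cost.
For positive integers $p,q$, set
\[
R(p,q):=2pq+2p+2q-3 .
\]
The next lemma applies a complex $p\times q$ matrix with $R(p,q)$ real products.
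For $p=q=1$ this is Gauss's count.
The leading term $2pq$ can also be deduced from \cite{bd}; we give a short direct proof with an explicit remainder.

\begin{lemma}\label{lem:bilinear}
Let $R=R(p,q)$.
There exist $\m{u}_\rho\in\bbC^p$, $\m{v}_\rho\in\bbC^q$ and $\bbR$-linear forms $\varphi_\rho:\bbC^{p\times q}\to\bbR$, for $\rho\in[R]$, such that
\begin{equation}\label{eq:bilinear}
\m{G}\m{x}=\sum_{\rho\in[R]}\varphi_\rho(\m{G})\,\Re(\m{v}_\rho^\top\m{x})\,\m{u}_\rho
\qquad\text{for all }\m{G}\in\bbC^{p\times q},\ \m{x}\in\bbC^q .
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $z,\omega\in\bbC$ with $|\omega|=1$, put $\m{u}:=\omega\,(z^j)_{j\in[p]}$ and $\m{v}:=\omega\,((z^*)^k)_{k\in[q]}$.
Consider the $\bbR$-linear map
\[
\Phi_{z,\omega}(\m{x}):=2\Re(\m{v}^\top\m{x})\,\m{u}=\omega^2\m{G}_z\m{x}+\m{H}_z\m{x}^*,
\qquad \m{G}_z[j,k]:=z^j(z^*)^k,\quad \m{H}_z[j,k]:=z^{j+k}.
\]
Let $V$ be the real span of all these maps.
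Each element of $V$ has the form $\m{x}\mapsto\m{G}\m{x}+\m{H}\m{x}^*$, where $\m{H}[j,k]$ depends only on $j+k$ and $\m{H}[0,0]$ is real.
Hence $\dim V\le 2pq+2(p+q-1)-1=R$.

On the other hand, $V$ contains $\Phi_{z,\omega}-\Phi_{z,\jmath\omega}$, which is the map $\m{x}\mapsto2\omega^2\m{G}_z\m{x}$.
It therefore contains all complex multiples of $\m{x}\mapsto\m{G}_z\m{x}$.
The functions $z\mapsto z^j(z^*)^k$ are linearly independent, so the matrices $\m{G}_z$ span $\bbC^{p\times q}$ over $\bbC$.
Thus $V$ contains $\m{x}\mapsto\m{G}\m{x}$ for every $\m{G}$.
Expanding this map in a basis of $V$ chosen among the $\Phi_{z,\omega}$, and adding zero terms if needed, gives \eqref{eq:bilinear}.
\end{IEEEproof}

Let $\widehat{\mK}$ be the real matrix of $\m{x}\mapsto\mK\m{x}$ in the interleaved coordinates $(\Re x_0,\Im x_0,\Re x_1,\Im x_1,\ldots)$.
These coordinates do not depend on any pattern, so consecutive factors can be treated independently.

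\begin{lemma}\label{lem:five}
Let $\pi=(a,b,c,d)$ with $b=pb_0$ and $c=qc_0$, and let $R=R(p,q)$.
For every complex $\mK\in\cK_\pi$, the matrix $\widehat{\mK}$ is a product of five real factors with architecture
\begin{equation}\label{eq:five}
\big((abd,2,R,1),\ (a,p,1,b_0dR),\ (a,b_0,c_0,dR),\ (a,1,q,c_0dR),\ (acd,R,2,1)\big).
\end{equation}
The cost of this architecture is
\begin{equation}\label{eq:cost}
R\left(\frac1{pq}+\frac3b+\frac3c\right)\cost{\pi}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Index $\m{x}$ by $(\alpha,k,k_0,\delta)\in[a]\times[q]\times[c_0]\times[d]$, and $\m{y}=\mK\m{x}$ by $(\alpha,j,j_0,\delta)\in[a]\times[p]\times[b_0]\times[d]$.
Then
\[
\m{y}[\alpha,\cdot,j_0,\delta]=\sum_{k_0}\m{G}_{\alpha,j_0,k_0,\delta}\;\m{x}[\alpha,\cdot,k_0,\delta],
\]
where the $\m{G}_{\alpha,j_0,k_0,\delta}$ are $p\times q$ submatrices of $\mK$.
By \eqref{eq:bilinear}, $\m{y}$ is obtained through four real vectors:
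\begin{align*}
\m{x}_1[\alpha,k,k_0,\delta,\rho]&:=\Re\big(\m{v}_\rho[k]\,\m{x}[\alpha,k,k_0,\delta]\big),\\
\m{x}_2[\alpha,k_0,\delta,\rho]&:=\textstyle\sum_k\m{x}_1[\alpha,k,k_0,\delta,\rho],\\
\m{x}_3[\alpha,j_0,\delta,\rho]&:=\textstyle\sum_{k_0}\varphi_\rho(\m{G}_{\alpha,j_0,k_0,\delta})\,\m{x}_2[\alpha,k_0,\delta,\rho],\\
\m{x}_4[\alpha,j,j_0,\delta,\rho]&:=\m{x}_3[\alpha,j_0,\delta,\rho],\\
\m{y}[\alpha,j,j_0,\delta]&\phantom{:}=\textstyle\sum_\rho\m{u}_\rho[j]\,\m{x}_4[\alpha,j,j_0,\delta,\rho].
\end{align*}
In interleaved coordinates, $\m{x}$ and $\m{y}$ carry an additional last index in $[2]$.
Each line is then a real linear map that acts on one position of the tuple and preserves the indices before and after it.
Their patterns are those of \eqref{eq:five}, read from right to left.
Their costs are $2Racd$, $Racd$, $Rab_0c_0d$, $Rabd$ and $2Rabd$, whose sum is \eqref{eq:cost}.
\end{IEEEproof}

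Only the middle factor depends on $\mK$, and it does so linearly.
To handle block dimensions without suitable divisors, we will also use the Bene\v{s} network \cite{benes}, in the matrix form of \cite{dao20}: if $W\ge2$ is a power of two, every $W\times W$ permutation matrix has a real factorization with the kaleidoscope architecture of depth $2\log_2W$, whose cost is $4W\log_2W$.

\begin{theorem}\label{thm:upper}
Let $\beta$ be any architecture of depth $L$.
\begin{itemize}
\item[(a)] There is an architecture $\gamma$ of depth $5L$ such that $\Re(\cB^\beta_\bbC)\subseteq\cB^\gamma_\bbR$ and $\cost{\gamma}\le(3+18/s)\cost{\beta}$.
\item[(b)] If all the $b_\ell$ and $c_\ell$ are powers of two, there is an architecture $\gamma$ of depth $5L$ such that $\Re(\cB^\beta_\bbC)\subseteq\cB^\gamma_\bbR$ and
\[
\cost{\gamma}\le\big(2+28s^{-1/3}\big)\cost{\beta}.
\]
\item[(c)] For arbitrary block dimensions, let $N:=\max(2,N_0,\ldots,N_L)$. There is an architecture $\gamma$ of depth $O(L\log N)$ such that each matrix of $\Re(\cB^\beta_\bbC)$ is the upper left corner of a matrix of $\cB^\gamma_\bbR$, and
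\[
\cost{\gamma}\le\big(2+O(s^{-1/3}+s^{-1}\log N)\big)\cost{\beta}.
\]
The implied constants are absolute.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
{\em Parts (a) and (b).}
Apply Lemma~\ref{lem:five} to each factor of $\widehat{\mA}=\widehat{\mK}_1\cdots\widehat{\mK}_L$.
The matrix $\Re(\mA)$ consists of the even rows and even columns of $\widehat{\mA}$.
We therefore delete the odd rows of the first of the $5L$ factors, and the odd columns of the last one.
Their patterns become $(N_0,1,R,1)$ and $(N_L,R,1,1)$, and the cost decreases.
Taking $p=q=1$ in \eqref{eq:cost} gives (a).

For (b), let $p=q$ be the power of two with $s^{1/3}/2<p\le s^{1/3}$.
It divides every $b_\ell$ and $c_\ell$.
We have $R=2p^2+4p-3\le\frac{10}3p^2$, because $(2p-3)^2\ge0$.
Hence, for $b,c\ge s$,
\begin{equation}\label{eq:28}
R\left(\frac1{p^2}+\frac3b+\frac3c\right)\le2+\frac4p+\frac{20p^2}s\le2+28s^{-1/3}.
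\end{equation}

{\em Part (c).}
Keep the same $p$.
For an integer $x\ge1$, let $e\ge0$ be the least integer with $x\le2^{e+1}p$, and set $\langle x\rangle:=2^e\lceil x/2^e\rceil$.
Then $x\le\langle x\rangle\le(1+1/p)x$, and $\langle x\rangle$ is a power of two times an integer at most $2p$.
If $x\ge s\ge p^3$, then $2^e\ge p^2/2$, so $p$ divides $\langle x\rangle$.

Sort the rows and columns of $\mK_\ell$ by label, pad its blocks with zeros, and append zero blocks.
This gives a factor $\m{D}_\ell$ with pattern $(\langle a_\ell d_\ell\rangle,\langle b_\ell\rangle,\langle c_\ell\rangle,1)$, and
\[
\Re(\mA)=\m{Q}_0\widehat{\m{D}}_1\m{Q}_1\cdots\widehat{\m{D}}_L\m{Q}_L .
\]
Here each $\m{Q}_\ell$ is a binary matrix with at most one nonzero entry in each row and column.
It depends only on $\beta$, and its dimensions are at most $2(1+1/p)^2N_\ell\le8N_\ell$.
By Lemma~\ref{lem:five} and \eqref{eq:28}, the $\widehat{\m{D}}_\ell$ have real factorizations of total cost at most $(1+1/p)^3(2+28s^{-1/3})\cost{\beta}$.

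Let $W_\ell$ be the power of two in $[8N_\ell,16N_\ell)$, and let $\m{Q}^\circ_\ell$ be $\m{Q}_\ell$ padded with zeros to size $W_\ell\times W_\ell$.
Then $\m{Q}_\ell=\m{Z}_\ell^\top\m{Q}^\circ_\ell\m{Z}'_\ell$, where $\m{Z}_\ell$ and $\m{Z}'_\ell$ are identity matrices followed by zero rows.
We drop $\m{Z}_0^\top$ and $\m{Z}'_L$, which leaves $\Re(\mA)$ in the upper left corner of the product.
Each remaining $\m{Z}_\ell$ or $\m{Z}'_\ell$ has size $W_\ell\times k2^f$ for some integers $k\le4p^2$ and $f\geq0$.
It has pattern $(1,W_\ell/2^f,k,2^f)$, of cost at most $4p^2W_\ell$.
The matrix $\m{Q}^\circ_\ell$ is a diagonal matrix times a permutation matrix.
Absorbing the diagonal into the first factor of a Bene\v{s} network, it costs $4W_\ell\log_2W_\ell$.

Since $\sum_{\ell=0}^LN_\ell\le2\cost{\beta}/s$, the $\m{Q}_\ell$ cost $O((p^2+\log N)/s)\cost{\beta}$ in total.
We conclude with $p^2/s\le s^{-1/3}$ and $1/p\le2s^{-1/3}$.
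\end{IEEEproof}

\subsection{Lower bounds}

We first describe a chainable architecture $\beta$ in coordinates.
Its classes of level $\ell$ all have size $r_\ell=b_{\ell+1}d_{\ell+1}/d_\ell=a_\ell c_\ell/a_{\ell+1}$.
Put $r_0=r_L:=1$, $d_0:=b_1d_1$ and $a_{L+1}:=a_Lc_L$.
With the integers $m_\ell:=d_{\ell-1}/d_\ell$ and $n_\ell:=a_{\ell+1}/a_\ell$, we have $b_\ell=r_{\ell-1}m_\ell$ and $c_\ell=n_\ell r_\ell$.
For $0\le\ell\le L$, an index of $[N_\ell]$ is then a tuple
\[
(\alpha,\ j_1,\ldots,j_\ell,\ \tau,\ i_{\ell+1},\ldots,i_L,\ \delta),
\qquad \alpha\in[a_1],\ j_k\in[n_k],\ \tau\in[r_\ell],\ i_k\in[m_k],\ \delta\in[d_L].
\]
The factor $\mK_\ell$ replaces $(\tau,i_\ell)$ by some $(j_\ell,\tau')$ and preserves the other digits.
A class $T$ is obtained by fixing all the digits except $\tau$; at levels $0$ and $L$, we take the classes to be singletons.

For a class $T$ of level $\ell$, let $I_T\subseteq[N_0]$ be the set of rows that agree with $T$ on $\alpha,\delta,i_{\ell+1},\ldots,i_L$.
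Let $J_T\subseteq[N_L]$ be the set of columns that agree with $T$ on $\alpha,\delta,j_1,\ldots,j_\ell$.
The {\em parents} of $T$ are the $m_\ell$ classes $S$ of level $\ell-1$ obtained by deleting $j_\ell$ and choosing a value of $i_\ell$.
The sets $I_S$ partition $I_T$, and $J_T\subseteq J_S$.
The free entries of $\mK_\ell$ are exactly those of the blocks $\mK_\ell[S,T]$ where $S$ is a parent of $T$.

Given factors with product $\m{B}$, set $\m{X}_T:=(\mK_1\cdots\mK_\ell)[I_T,T]$ and $\m{Y}_T:=(\mK_{\ell+1}\cdots\mK_L)[T,J_T]$, empty products being identities.
The columns $T$ of $\mK_1\cdots\mK_\ell$ vanish outside $I_T$, and the rows $T$ of $\mK_{\ell+1}\cdots\mK_L$ vanish outside $J_T$.
The rectangles $I_T\times J_T$ of a given level are disjoint.
Hence
\begin{equation}\label{eq:rec}
\m{B}[I_T,J_T]=\m{X}_T\m{Y}_T,\qquad
\m{X}_T[I_S,:]=\m{X}_S\,\mK_\ell[S,T]\quad\text{for each parent $S$ of $T$}.
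\end{equation}

Part (a) of the next lemma is the low-rank characterization of \cite{le}.
Part (b) is an identifiability statement of the kind proved in \cite{zheng} for dyadic butterflies.
We include proofs over $\bbR$.
Dimensions are those of semialgebraic sets, about which we use two standard facts \cite{bcr}.
First, if a semialgebraic map $f$ on $X$ has fibers of dimension at most $\Delta$, then $\dim f(X)\le\dim X\le\dim f(X)+\Delta$.
Second, a semialgebraic subset of $\bbR^D$ of dimension less than $D$ has measure zero.

\begin{lemma}\label{lem:chain}
Let $\beta$ be chainable and let $\m{B}\in\bbR^{N_0\times N_L}$.
\begin{itemize}
\item[(a)] We have $\m{B}\in\cB^\beta_\bbR$ if and only if $\rank\m{B}[I_T,J_T]\le|T|$ for every class $T$, and $\m{B}$ vanishes wherever the row and the column differ in $(\alpha,\delta)$.
\item[(b)] Call $\m{B}\in\cB^\beta_\bbR$ {\em regular} if $\rank\m{B}[I_T,J_T]=|T|$ for all classes of levels $1,\ldots,L-1$. The tuples of real factors with architecture $\beta$ whose product is a given regular matrix form a set of dimension at most $\sum_{\ell=1}^{L-1}r_\ell N_\ell$.
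\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Necessity follows from the description above.
Conversely, set $\m{X}_T:=1$ at level $0$ and $\m{X}_T:=\m{B}[I_T,J_T]$ at level $L$.
At the other levels, choose $\m{X}_T$ with $|T|$ columns and with the same column space as $\m{B}[I_T,J_T]$.
If $S$ is a parent of $T$, then $J_T\subseteq J_S$, so the columns of $\m{X}_T[I_S,:]$ lie in the column space of $\m{X}_S$.
We can thus solve the second equation of \eqref{eq:rec} for $\mK_\ell[S,T]$.
By induction on $\ell$, the resulting factors satisfy $(\mK_1\cdots\mK_\ell)[I_T,T]=\m{X}_T$.
At level $L$, this and the vanishing condition show that their product is $\m{B}$.

(b) In any factorization of $\m{B}$, and for $1\le\ell<L$, the columns of $\m{X}_T$ form a basis of the column space of $\m{B}[I_T,J_T]$.
So $\m{X}_T$ lies in a fixed set of dimension $r_\ell^2$, and there are $N_\ell/r_\ell$ classes of level $\ell$.
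At levels $0$ and $L$, the $\m{X}_T$ are determined by $\m{B}$.
Finally, the $\m{X}_T$ determine the factors through \eqref{eq:rec}, since every $\m{X}_S$ of level less than $L$ has full column rank.
\end{IEEEproof}

The next lemma shows that ranks of submatrices cannot distinguish a generic real part from a generic element of $\cB^{\beta'}_\bbR$, although $\beta'$ may have almost twice as many real parameters.
It rests on the classical link between minors and disjoint paths \cite{lindstrom}.
``Almost every'' refers to the Lebesgue measure on the complex factors $(\mK_1,\ldots,\mK_L)$, seen as a point of $\bbR^{2\cost{\beta}}$.

\begin{lemma}\label{lem:ranks}
Let $\beta$ be aligned, with $L\ge2$.
For almost every choice of the factors,
\[
\rank\m{B}[I,J]\le\rank\Re(\mA)[I,J]\qquad\text{for all }\m{B}\in\cB^{\beta'}_\bbR\text{ and all }I,J .
\]
\end{lemma}

\begin{IEEEproof}
There are finitely many minors.
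It is therefore enough to assume that $|I|=|J|=k$ and $\det\m{B}[I,J]\ne0$ for some $\m{B}\in\cB^{\beta'}_\bbR$, and to prove that $\det\Re(\mA)[I,J]\ne0$ almost everywhere.

Let $\Gamma$ be the directed graph with layers $[N_0],\ldots,[N_L]$ whose edges are the entries allowed by $\beta$.
Let $\Gamma'$ be the graph of $\beta'$.
The map $t'\mapsto t$ from the proof of Theorem~\ref{thm:aligned} preserves labels and is two-to-one on each inner layer.
Extended by the identity on the two outer layers, it sends edges of $\Gamma'$ to edges of $\Gamma$.

By the Cauchy--Binet formula, the nonzero minor of $\m{B}$ yields $k$ vertex-disjoint paths from $I$ to $J$ in $\Gamma'$.
Their images in $\Gamma$ use each inner vertex at most twice, and each outer vertex at most once.
Let $\Gamma''$ consist of two copies of $\Gamma$ glued along their outer layers.
Send half a unit of flow along each of the two copies of each image path.
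This is a flow of value $k$ from $I$ to $J$ in $\Gamma''$, with load at most one at every vertex.
By the integrality theorem for maximum flows, $\Gamma''$ has $k$ vertex-disjoint paths from $I$ to $J$.

Give weight one to the edges of these paths and weight zero to all others.
The two copies of $\Gamma$ then define $\m{U}_\ell,\m{V}_\ell\in\cK_{\pi_\ell}$ such that
\[
(\m{U}_1\cdots\m{U}_L+\m{V}_1\cdots\m{V}_L)[I,J]
\]
is a permutation matrix.
The determinant of this expression is thus a nonzero polynomial in the free entries of the $\m{U}_\ell$ and $\m{V}_\ell$.
It remains nonzero after the invertible linear substitution $\m{U}_\ell=\m{E}_\ell+\jmath\m{F}_\ell$, $\m{V}_\ell=\m{E}_\ell-\jmath\m{F}_\ell$.
Hence it is nonzero for almost all real $\m{E}_\ell,\m{F}_\ell$.
For such values it equals $2^k\det\Re(\mA)[I,J]$, with $\mK_\ell=\m{E}_\ell+\jmath\m{F}_\ell$.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
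Let $\beta$ be chainable, with $L\ge2$ and $2r_\ell\le\min(b_\ell,c_{\ell+1})$ for $1\le\ell<L$.
Set
\[
\Delta:=4\sum_{\ell=1}^{L-1}r_\ell N_\ell\ \le\ \frac{4\max_\ell r_\ell}{s}\,\cost{\beta}.
\]
For almost every choice of the complex factors, the following statements hold.
\begin{itemize}
\item[(a)] If a product of real matrices, with any depth, sizes and supports, contains $\Re(\mA)$, then these matrices have at least $2\cost{\beta}-\Delta$ nonzero entries in total.
\item[(b)] If $\gamma$ is a chainable architecture of any depth and a matrix of $\cB^\gamma_\bbR$ contains $\Re(\mA)$, then $\cost{\gamma}\ge\cost{\beta'}-\Delta$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
The bound on $\Delta$ follows from $N_\ell=\cost{\pi_\ell}/b_\ell$.
The architecture $\beta'$ is chainable, with ranks $2r_\ell$ and inner dimensions $2N_\ell$.
In this proof, classes and regularity refer to $\beta'$.
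By Lemma~\ref{lem:chain}(b), the factorizations of a regular matrix form a set of dimension at most $\Delta$.

We claim that generic real factors with architecture $\beta'$ have a regular product.
Let $T$ have level $1\le\ell<L$.
By \eqref{eq:rec}, up to the order of the rows, $\m{X}_T$ is the block diagonal matrix of the $\m{X}_S$ of its parents, multiplied by a dense submatrix of the $\ell$-th factor.
This submatrix has $2r_\ell$ columns and at least $b_\ell\ge2r_\ell$ rows.
By induction on $\ell$, $\m{X}_T$ generically has full column rank.
Symmetrically, $\m{Y}_T$ generically has full row rank, because $c_{\ell+1}\ge2r_\ell$ at each level.
The claim follows from \eqref{eq:rec}, and it gives
\begin{equation}\label{eq:dim}
\dim\cB^{\beta'}_\bbR\ge\cost{\beta'}-\Delta .
\end{equation}

(a) By Theorem~\ref{thm:aligned}, $\Re(\mA)\in\cB^{\beta'}_\bbR$.
By Lemma~\ref{lem:ranks} and the claim, the semialgebraic set $\Omega\subseteq\bbR^{2\cost{\beta}}$ of complex factors for which $\Re(\mA)$ is regular has full measure.
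The linear map $(\mK_\ell)_\ell\mapsto(\widetilde{\mK}_\ell)_\ell$ is injective.
On $\Omega$, the map $(\mK_\ell)_\ell\mapsto\Re(\mA)$ therefore has fibers of dimension at most $\Delta$.

Now fix the number, sizes and supports of some real matrices, with fewer than $2\cost{\beta}-\Delta$ allowed entries in total.
Fix also an ordered choice of $N_0$ rows and $N_L$ columns of their product.
The submatrices obtained in this way form a semialgebraic set of dimension less than $2\cost{\beta}-\Delta$.
Its preimage in $\Omega$ has dimension less than $2\cost{\beta}$, hence measure zero.
There are countably many such choices, which proves (a).

(b) Assume that the conclusion of Lemma~\ref{lem:ranks} holds, and that $\m{C}\in\cB^\gamma_\bbR$ contains $\Re(\mA)$.
For $\m{B}\in\cB^{\beta'}_\bbR$, let $\m{B}^\circ$ have the size of $\m{C}$, with $\m{B}$ at the position of $\Re(\mA)$ and zeros elsewhere.
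The rank of each submatrix of $\m{B}^\circ$ is at most that of the same submatrix of $\m{C}$.
All the conditions of Lemma~\ref{lem:chain}(a) for $\gamma$ are upper bounds on such ranks, a zero entry being a submatrix of rank zero.
Hence $\m{B}^\circ\in\cB^\gamma_\bbR$.
It follows that $\cost{\gamma}\ge\dim\cB^\gamma_\bbR\ge\dim\cB^{\beta'}_\bbR$, and \eqref{eq:dim} concludes the proof.
\end{IEEEproof}

\subsection{Consequences}

For the radix-$s$ architecture, the upper and lower bounds match as $s$ grows, uniformly in $L$.

\begin{corollary}\label{cor:radix}
Let $\beta$ be the radix-$s$ architecture, where $s\ge2$ is a power of two and $L\ge2$, and let $n=s^L$.
Let $\kappa$ be the least cost of an architecture $\gamma$ with $\Re(\mA)\in\cB^\gamma_\bbR$, and let $\kappa_{\rm ch}$ be the least cost of a chainable one.
For almost every choice of the complex factors,
\[
2-\frac4s\le\frac{\kappa}{Lns}\le2+\frac{28}{s^{1/3}},
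\qquad\qquad
4-\frac4s\le\frac{\kappa_{\rm ch}}{(L-1)ns}\le4 .
\]
\end{corollary}

\begin{IEEEproof}
Here $\cost{\beta}=Lns$, $\cost{\beta'}=4(L-1)ns$ and $\Delta=4(L-1)n$.
Apply Theorems~\ref{thm:aligned}, \ref{thm:upper}(b) and~\ref{thm:lower}.
\end{IEEEproof}

For generic square monarch matrices ($L=2$), the factorization of \cite{cgr} is thus asymptotically optimal.
For $L\ge3$ and large $s$, its cost exceeds the optimum by a factor close to $2-2/L$.
In that regime, no cheapest real architecture is chainable, even though $\beta$ is.

Theorem~\ref{thm:aligned} and Example~\ref{ex:arch} also give the following, which is not covered by \cite{cgr}.

\begin{corollary}
If $\beta$ is a kaleidoscope architecture, then $\Re(\cB^\beta_\bbC)\subseteq\cB^{\beta'}_\bbR$.
\end{corollary}

As observed in \cite{cgr}, a complex scalar can be absorbed into $\mK_1$.
All our statements therefore hold for imaginary parts as well.

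\section{Parameter counts}

We report no timings, but \eqref{eq:cost} shows where the savings begin.
For an inner factor with $s\times s$ blocks, doubling uses four real parameters per complex parameter.
Lemma~\ref{lem:five} gives the following ratios, rounded to two decimals, with all five factors counted.
\begin{center}
\begin{tabular}{l|cccc}
$s$ & $2^5$ & $2^8$ & $2^{12}$ & $2^{16}$\\ \hline
$p=q$ & $1$ & $1$ & $8$ & $16$\\
ratio & $3.56$ & $3.07$ & $2.68$ & $2.29$
\end{tabular}
\end{center}
The ratio is below four as soon as $s>18$, and it approaches two only for very large blocks.
For the $2\times2$ blocks of the FFT, doubling remains the cheaper of the two constructions.

\section{Conclusion}

Alignment is the exact condition under which the doubling construction of \cite{cgr} can be carried out with fixed permutations or changes of basis.
With five times as many factors, the real part of every butterfly matrix has a real Kronecker-sparse factorization of comparable cost.
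For large blocks whose dimensions are powers of two, this cost tends to two real parameters per complex parameter, which is optimal for generic factors with a chainable architecture of small ranks.
We have not determined the best constant for small blocks, nor whether the padding in Theorem~\ref{thm:upper}(c) can be avoided.
Our results concern exact arithmetic, and the numerical stability of \eqref{eq:bilinear} in low precision remains to be studied.

\end{document}
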